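# The multi-step capacity of the dense associative memory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what each synchronous update contributes to noise recovery in a dense associative memory (DAM) network. The network has N neurons and a fixed degree n ≥ 2, and it stores M independent uniform messages. The probe is a given message corrupted at a fixed noise level 0 < δ < 1/2. For every fixed k, we prove that k updates reach a fixed point, and give the same output for two independent probes, up to the sharp threshold

$$M=\Big[2-2^{1-k}\big(2-(1-2\delta)^{2(n-1)}\big)\Big]\frac{N^{n-1}}{2(2n-3)!!\,\ln N}.$$

For k = 1 this is the one-step capacity. For k ≥ 2 it exceeds the capacity for error-free retrieval, and the fixed point may contain a vanishing fraction of errors. The threshold follows from a law that gives the exact exponent of the number of unsettled neurons after k updates, for all loads from order N^{n−1}/ln N to o(N^{n−1}). The law also holds, up to an arbitrarily small error in the exponent, when M is a sufficiently small constant multiple of N^{n−1}.

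*Keywords:* Hopfield network, DAM networks, Capacity, Noise recovery, Convergence time

## 1. Introduction

An associative memory is given a corrupted message and tries to repair it by repeated updates. The Hopfield network [1] does this with a quadratic energy. The dense associative memory (DAM) networks of Krotov and Hopfield [2] use an energy of degree n. With N neurons, a given message stays stable until the number M of stored messages reaches

$$C_0=\frac{N^{n-1}}{2(2n-3)!!\,\ln N}.\tag{1}$$

Bao, Zhang and Mao [3] considered probes in which each component is flipped with probability δ. They found that this noise multiplies the one-step capacity by (1−2δ)^{2(n−1)}. They also defined k-step capacities and observed in simulations that further updates can help. They left the explanation open.

In this paper we determine the effect of any fixed number of synchronous updates, for independent uniform messages. The answer is governed by the sequence

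$$c_1=(1-2\delta)^{2(n-1)},\qquad c_{k+1}=1+\frac{c_k}{2},\qquad\text{that is,}\quad c_k=2-2^{1-k}(2-c_1).\tag{2}$$

Let p be the probability, to exponential order, that a given component of a stored message is unstable. Suppose that M is at least of order C₀ and is o(N^{n−1}). From the second update on, the state has Np^{1+o(1)} errors, so the number of errors hardly distinguishes two updates from many. The later updates remove the dependence on the probe. After k updates, the number of neurons that still change is Np^{c_k+o(1)}. The same number of neurons distinguishes the outputs of two independent probes.

Consequently the network converges within k steps up to the sharp threshold c_kC₀. Each update halves the remaining gap to 2C₀. To our knowledge, for k ≥ 2 these results are new even for the Hopfield network.

The recursion (2) has a simple heuristic. If two states differ in d positions, their local fields differ by about √(d/N). About Npw neurons have a field within w of zero. One update should therefore turn d into Np√(d/N).

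The obstacle to a proof is that the states and the fields depend on the same messages. Moreover, the estimates must be accurate down to a single neuron. We deal with this by exchanging entries of the messages between neurons whose states are held fixed. Such an exchange leaves the trajectory exactly unchanged and resamples the fields of those neurons.

Two preliminary estimates are proved in the appendices.

## 2. Dense associative memory and capacity definition

### 2.1. DAM networks

The messages ξ¹, …, ξ^M are independent and uniform on {±1}^N. As in [3], the energy is H(x) = −Σ_μ(ξ^μ·x)^n. Put r = n−1 and

$$f(y)=\frac{(y+1)^n-(y-1)^n}{2n},\qquad h_i(x)=N^{-r}\sum_{\mu=1}^M\xi_i^\mu f\Big(\sum_{j\ne i}\xi_j^\mu x_j\Big).\tag{3}$$

The *field* h_i(x) is a positive multiple of the energy with x_i = −1 minus the energy with x_i = +1. It is a polynomial of degree r in x and does not involve x_i. The update rule is T_i(x) = sign h_i(x), applied to all neurons at once. A neuron with zero field keeps its state.

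**Lemma 1.** *Let g(y) = (f(y+1)+f(y−1))/2 and g₁(y) = (f(y+1)−f(y−1))/2. Then*

$$h_i(x)=N^{-r}\sum_{\mu=1}^M\big[\xi_i^\mu\, g(\xi^\mu\!\cdot x)-x_i\,g_1(\xi^\mu\!\cdot x)\big].\tag{4}$$

*Proof.* The identity ξf(y−ξx) = ξg(y) − xg₁(y) holds for all four choices of ξ, x ∈ {±1}. ∎

Both f and g are monic polynomials of degree r.

### 2.2. Definition of capacity

Fix 0 < δ < 1/2. The probe σ⁰ is obtained by flipping each component of ξ¹ independently with probability δ. Let σ̃⁰ be a second probe, generated independently from the same message. Write σ^t = T^t(σ⁰) and σ̃^t = T^t(σ̃⁰). We consider three meanings of success after k steps:

1. *Exact retrieval:* σ^k = ξ¹. This is the criterion of [3].
2. *Convergence:* σ^{k+1} = σ^k.
3. *Noise removal:* σ^k = σ̃^k.

"With high probability" (w.h.p.) means with probability tending to 1 as N → ∞. Take M = ⌊cC₀⌋. A criterion has *k-step δ-capacity* c\*C₀ if it holds w.h.p. for every fixed 0 < c < c\* and fails w.h.p. for every fixed c > c\*.

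For a general load we write

$$\alpha=\frac{(2n-3)!!\,M}{N^{n-1}},\qquad p=e^{-1/(2\alpha)}.\tag{5}$$

The Hamming distance is denoted by d(·,·).

## 3. Capacity theorem and proof

**Theorem 1.** *Fix n ≥ 2, 0 < δ < 1/2, k ≥ 1 and ε > 0. Suppose that α → 0 and liminf α ln N > 0. Let Δ be any of*

$$d(\sigma^k,\sigma^{k+1}),\qquad \sup_{t\ge k}d(\sigma^k,\sigma^t),\qquad d(\sigma^k,\tilde\sigma^k).$$

*Then w.h.p.*

$$\lfloor Np^{\,c_k+\varepsilon}\rfloor\le\Delta\le Np^{\,c_k-\varepsilon}.\tag{6}$$

*The same bounds hold for d(σ^k, ξ¹), with c_k replaced by min(c_k, 1).*

**Corollary 1.** *The k-step δ-capacities for convergence and for noise removal both equal c_kC₀. The capacity for exact retrieval is c₁C₀ for k = 1 and C₀ for every k ≥ 2.*

*Proof.* For M = ⌊cC₀⌋ we have p = N^{−1/c+o(1)}. Take ε small in (6). ∎

In particular, if c < 2 is not one of the numbers c_k, the convergence time is w.h.p. exactly min{k : c_k > c}. If c ≥ 2, it exceeds every fixed bound w.h.p.

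**Corollary 2.** *Given n, δ, k and ε, there is α₀ > 0 with the following property. If α tends to a constant in (0, α₀), then the bounds of Theorem 1 hold with probability at least 1−ε for all large N.*

*Proof.* Otherwise there are counterexamples with α → 0 and N so large that α ln N ≥ 1. This contradicts Theorem 1. ∎

The rest of this section proves Theorem 1.

### 3.1. Conventions and preliminary estimates

Multiplying coordinate i of all messages and states by ξ_i¹ commutes with T. We may therefore assume that ξ¹ = **1**, the all-plus vector. We call neurons *sites*, write |x| = d(x, **1**), and let x⊕Q be the state x flipped on the set Q. Define two kinds of vectors indexed by μ = 2, …, M:

$$\xi_j=(\xi_j^\mu)_\mu,\qquad a(x)=\big(N^{-r}g(\xi^\mu\!\cdot x)\big)_\mu .$$

The *type* of site j is (σ_j⁰, σ̃_j⁰). W.h.p. the four type frequencies are within o(1) of their means, each of which is at least δ². We fix such a pair of probes for the whole proof.

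Put

$$L=\ln(1/p),\qquad K=\lceil Np^2\rceil,\qquad \tau=L^{-2}.$$

Then L → ∞, L = O(ln N) and M ≍ N^r/L. Fix 0 < γ < c₁/10 so small that Np^{10γ} ≥ 1, and put s = Np^γ. For large N we have K ≤ Np^{10γ}. For u ≥ K, there are at most e^{CuL} sets of at most u sites, even when each site carries a sign. Let I₀ be a fixed subset of {2, …, M} of size ⌊M/L⁴⌋.

An event is *negligible* if, for every fixed D, its probability is at most p^{DK} for large N. We write X ≺ Y if the event |X| > p^{−ε}Y is negligible for every ε > 0. When such a bound is asserted for all members of a family, the union of the exceptional events is negligible.

The letters C and κ denote large and small positive constants, which may depend on n, δ and k. Small parameters ε and η are always taken below any fixed positive constant that the argument requires.

**Lemma 2.** *Outside a negligible event, the following hold for all states x, z, where d = d(x,z).*

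*(a) ‖a(x)−a(z)‖₂ ≤ C√(d/N) and Σ_i|h_i(x)−h_i(z)| ≤ C√(Nd).*

*(b) If |x| ≤ s, fewer than s/4 sites satisfy |h_i(x)−h_i(**1**)| ≥ 1/2.*

*(c) Suppose that |x|, |z| ≤ s, and that x and z equal +1 at two distinct sites j, j′. Then at least κ|I₀| indices μ ∈ I₀ satisfy*

$$\xi_j^\mu\ne\xi_{j'}^\mu,\qquad \sqrt N\le\xi^\mu\!\cdot x\le2\sqrt N.\tag{7}$$

*If d ≥ 1, then for each choice of sign at least κM indices μ ≥ 2 satisfy both (7) and*

$$\sqrt d\le\pm\,\xi^\mu\!\cdot(x-z)\le10\sqrt d.\tag{8}$$

**Lemma 3.** *Let x = **1** and m = 1, or let x be one of the probes and m = (1−2δ)^r.*

*(a) Fix λ < m with ν = (m−λ)² > 2γ. The number of sites with h_j(x) ≤ λ is ≺ K + Np^ν, and its expectation is at most Np^{ν−o(1)}. This remains true when the messages in I₀ are omitted from (3).*

*(b) For fixed ε > 0, outside a negligible event, the contribution of I₀ to h_j(**1**) exceeds ε in modulus at fewer than K sites.*

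*(c) If Np^{m²+ε} ≥ 1, then w.h.p. each of the intervals [2τ, 3τ] and [−3τ, −2τ] contains at least Np^{m²+ε} of the fields h_j(x).*

*(d) For some c′ > c₁, the expected number of sites with σ_j¹ = σ̃_j¹ = −1 is at most Np^{c′}.*

Lemmas 2(b) and 3(a) imply that, outside a negligible event,

$$|\sigma^1|,\ |\tilde\sigma^1|\le s/2,\qquad |T(y)|\le s/2\quad\text{whenever }|y|\le s.\tag{9}$$

### 3.2. Exchanging entries between neurons

For a set G of sites, the *pinned trajectory* σ^{t,G} starts at σ⁰. At each step we apply T and then reset the coordinates in G to +1. Define σ̃^{t,G} in the same way. Let 𝒯_G be the list consisting of **1** and the states σ^{t,G}, σ̃^{t,G} for 1 ≤ t ≤ k+1. By (9), all these states have at most s minus signs when |G| ≤ s/2.

Suppose that G = U ∪ U′, where U and U′ are disjoint and each j ∈ U is paired with its own j′ ∈ U′ of the same type. Let ℱ be the σ-field generated by the vectors ξ_i for i ∉ G and the sums ξ_j + ξ_{j′} for j ∈ U. Put

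$$e_j=(\xi_j-\xi_{j'})/2.$$

The supports of the vectors e_j are ℱ-measurable. Given ℱ, their nonzero entries are independent uniform signs.

Call a state x *adapted* if it is ℱ-measurable and x_j = x_{j′} for every pair. All overlaps ξ^μ·x of an adapted state are ℱ-measurable. By Lemma 1, so are a(x) and the fields outside G. For j ∈ U, the same lemma gives

$$h_j(x)=\bar h_j(x)+e_j\cdot a(x),\qquad h_{j'}(x)=\bar h_j(x)-e_j\cdot a(x),\tag{10}$$

where h̄_j(x) is ℱ-measurable. The probes are adapted, because paired sites have the same type. By induction on t, **every state in 𝒯_G is adapted.**

Write av_U|h(x)−h(z)| for the average of |h_j(x)−h_j(z)| over j ∈ U.

**Lemma 4.** *For all U with K ≤ u = |U| ≤ s/4, all x, z ∈ 𝒯_U, and all Q with |Q| ≤ 2s,*

$$\operatorname{av}_U|h(z\oplus Q)-h(x)|\prec\sqrt{\Big(1+\frac{|Q|}{u}\Big)\frac{d(x,z)+|Q|}{N}}.\tag{11}$$

*Proof. Step 1: comparison with partners.* Call a triple of sets (U, U′, R) admissible if U and U′ are disjoint and contain equally many sites of each type, both inside R and outside R. Pair the sites in increasing order within each of these classes. For x, z ∈ 𝒯_{U∪U′}, both x and z⊕R are then adapted.

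Fix such a triple and signs v_j. Given ℱ, Hoeffding's inequality shows that

$$\Big|\sum_{j\in U}v_j\,e_j\cdot\big(a(z\oplus R)-a(x)\big)\Big|\le 2L\sqrt{(u+|R|)u}\;\|a(z\oplus R)-a(x)\|_2,$$

except with probability 2e^{−2L²(u+|R|)}. For given sizes there are at most e^{CL(u+|R|)} choices of the triple and the signs. The union of the exceptional events over all choices with u ≥ K is therefore negligible. By (10) and Lemma 2(a), we obtain, for all these admissible triples at once,

$$\operatorname{av}_U|h(z\oplus R)-h(x)|\le\operatorname{av}_{U'}|h(z\oplus R)-h(x)|+CL\sqrt{\Big(1+\frac{|R|}{u}\Big)\frac{d(x,z)+|R|}{N}}.\tag{12}$$

*Step 2: choice of partners.* Fix messages for which (9), (12) and Lemma 2 hold, and fix U, x, z and Q. Consider the pool of sites outside U ∪ Q that equal +1 in every state of 𝒯_U. It omits only O(s) = o(N) sites. Pinning additional sites from the pool does not change 𝒯_U.

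For each j ∈ U, choose n partners j¹, …, jⁿ of the same type from the pool. Choose them uniformly at random, subject to all nu partners being distinct. For b ∈ {1, …, n} and A ⊆ {1, …, n}, put

$$U_b=\{j^b:j\in U\},\qquad Q_b=\{j^b:j\in U\cap Q\},\qquad R_A=Q\cup\bigcup_{b\in A}Q_b.$$

If b ∈ A, the triple (U, U_b, R_A) is admissible.

Condition on all the partners except j^b. Then j^b is uniform on at least δ²N/2 sites. Its field does not involve its own coordinate, and the set R_A∖{j^b} does not depend on the choice of j^b. Lemma 2(a) therefore gives

$$\mathbb E_{\rm partners}\operatorname{av}_{U_b}|h(z\oplus R_A)-h(x)|\le C\sqrt{(d(x,z)+|Q|)/N}.$$

There are boundedly many pairs (A, b). Hence some choice of partners satisfies this bound for all of them, with a larger C. Since |R_A| ≤ (n+1)|Q|, inequality (12) bounds av_U|h(z⊕R_A)−h(x)| by CL times the right side of (11), for every nonempty A.

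*Step 3: removal of the partners.* The field h_j has degree n−1, so its n-fold differences vanish. Thus

$$h_j(z\oplus Q)=\sum_{A\ne\emptyset}(-1)^{|A|+1}h_j(z\oplus R_A).$$

The coefficients sum to 1. Subtracting h_j(x) and applying Step 2 proves (11). ∎

### 3.3. Stability of the trajectory

The next lemma transfers these estimates to the true trajectory. Its parts are proved together: stability under pinning bounds the number of small fields, and this bound gives stability at the next step.

**Lemma 5.** *Let 1 ≤ t ≤ k+1. Let x be σ^t or σ̃^t, and let x^G be the corresponding pinned state.*

*(a) For all G with |G| ≤ s/4, we have d(x^G, x) ≺ |G| + K.*

*(b) For all U with K ≤ u = |U| ≤ s/4 and all y with |y| ≤ s,*

$$\operatorname{av}_U|h(y)-h(x)|\prec\frac{u+d(y,x)}{\sqrt{uN}}.$$

*(c) Let z be **1** or an iterate of either probe at a time in [1, t]. At all but at most K−1 sites,*

$$|h_j(x)-h_j(z)|\prec\sqrt{(d(x,z)+K)/N}.$$

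*(d) Let X(w) be the number of sites with |h_j(x)| ≤ w. Then X(w) ≺ K + Npw for all √(K/N) ≤ w ≤ p^{γ/3}. For each deterministic w in this range and each ε > 0, w.h.p. X(w) ≤ Np^{1−ε}w.*

*(e) For each ε > 0, outside a negligible event, every y with |y| ≤ s satisfies*

$$d(T(y),T(x))\le\tfrac12 d(y,x)+p^{-\varepsilon}K.$$

*Proof.* We use induction on t, for both probes together. Part (a) is trivial at t = 1. At later times it follows from (a) and (e) at time t−1. It remains to deduce (b)–(e) from (a) at times up to t.

*Parts (b) and (c).* Write each of y and x in the form x^U⊕Q. By (a), the flipped sets have size ≺ u + d(y,x). Two applications of Lemma 4 give (b).

For (c), let U consist of the K sites with the largest differences. Compare x with x^U, then x^U with z^U, and then z^U with z, where **1**^U = **1**. Lemma 4 and (a) bound the average difference on U by the required quantity. The same bound then holds for the K-th largest difference.

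*Part (d).* Fix a small ε > 0. Let V be the set of sites whose field at **1**, computed without the messages in I₀, is at most ε. Let X′ be the number of sites of V counted by X(w). By (c) with z = **1** and Lemma 3(b), outside a negligible event,

$$X(w)\le X'+2(K-1).\tag{13}$$

Let K ≤ u ≤ ⌈KL⌉. To each set U of u sites assign a set U′ of partners by a fixed rule, and put G = U ∪ U′. Suppose that all sites of U are counted by X′. By (a) and (b), the average of |h_j(x^G)| over U is then ≺ w. So, outside one negligible event 𝒩 that serves for all U,

$$|h_j(x^G)|\le p^{-\varepsilon}w\quad\text{for at least }(1-\varepsilon)u\text{ sites }j\in U.\tag{14}$$

We include in 𝒩 the exceptional events of (9), (13) and Lemma 2.

Now condition on ℱ and on all messages outside I₀. This fixes V and x^G. By (10), the fields h_j(x^G), j ∈ U, are independent shifted sums of random signs. Consider the ℱ-measurable event that each sum has at least κ|I₀| coefficients of modulus at least κN^{−r/2}. By (7), it contains the complement of 𝒩.

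We use the Erdős–Littlewood–Offord inequality [18]. If a sum of independent uniform signs has at least q coefficients of modulus at least b, it lies in a given interval of length ℓ with probability at most C(1+ℓ/b)/√q. Since w ≥ N^{−1/2}, each inequality in (14) has conditional probability at most p^{−2ε}w.

Sum over U ⊆ V and over the subset of U that appears in (14). Using w ≥ p, we get

$$\mathbb E\Big[\binom{X'}{u}1_{\mathcal N^c}\,\Big|\,V\Big]\le\binom{|V|}{u}2^u(p^{-2\varepsilon}w)^{(1-\varepsilon)u}\le\binom{|V|}{u}(p^{-4\varepsilon}w)^u.\tag{15}$$

Take u = ⌈KL⌉. By Markov's inequality, the probability that 𝒩 fails and X′ ≥ max(u, p^{−5ε}w|V|) is at most (3p^ε)^u. This is negligible. Lemma 3(a) gives |V| ≺ K + Np^{(1−ε)²}. As ε is arbitrary, X(w) ≺ K + Npw. To make this uniform in w, it suffices to consider O(L) dyadic values.

If K > 1, then K ≤ 2Np² ≤ 2Npw, and the second assertion of (d) follows from the first. If K = 1, it follows from (13), from (15) with u = 1, and from the bound on E|V| in Lemma 3(a).

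*Part (e).* Let W be the set on which T(y) and T(x) differ. On W we have

$$|h_j(x)|\le|h_j(y)-h_j(x)|.$$

By (9), |W| ≤ s. Suppose that |W| > d(y,x)/2 + p^{−ε}K, and choose U ⊆ W of size u = ⌊|W|/4⌋. Then d(y,x) ≤ Cu. By (b), at least half the sites of U satisfy |h_j(x)| ≺ √(u/N). Part (d) gives

$$u\prec K+Np\sqrt{u/N}\le K+\sqrt{Ku}.$$

Hence u ≺ K. This contradicts |W| > p^{−ε}K outside a negligible event. ∎

### 3.4. Proof of Theorem 1: upper bounds

We first count the errors. For k = 1, both bounds on d(σ¹, **1**) follow from Lemma 3(a) and (c).

For k ≥ 2, Lemma 5(c) shows that

$$|h_j(\sigma^{k-1})-h_j(\mathbf 1)|\le p^{\gamma/3}=o(\tau)$$

at all but K−1 ≤ Np² sites. Apart from these sites, every error of σ^k has h_j(**1**) ≤ τ, and every site with h_j(**1**) ∈ [−3τ, −2τ] is an error. Lemma 3(a) with a small λ > 0 and Lemma 3(c) now give both bounds on d(σ^k, **1**).

Let Δ_t denote either d(σ^t, σ^{t+1}) throughout, or d(σ^t, σ̃^t) throughout. We show by induction that, for every ε > 0, w.h.p. Δ_t ≤ Np^{c_t−ε}. The case t = 1 follows from the error counts.

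Assume the bound at time t, and put B = Np^{c_t−ε}. If B < 1, then w.h.p. Δ_t = 0, and so Δ_{t+1} = 0.

If B ≥ 1, then K ≤ 2B. By Lemma 5(c), the fields of the two states differ by at most w = p^{−ε}√(B/N), except at K−1 sites. At any other site, the two updates can differ only if |h_j(σ^t)| ≤ w. By Lemma 5(d), w.h.p.

$$\Delta_{t+1}\le K-1+Np^{1-\varepsilon}w\le Np^{\,1+c_t/2-3\varepsilon}.$$

Since c_{t+1} = 1 + c_t/2 and ε is arbitrary, the induction is complete.

Finally, (9) and Lemma 5(e) with x = σ^k give, for all t ≥ k at once,

$$d(\sigma^{t+1},\sigma^k)\le\tfrac12d(\sigma^t,\sigma^k)+p^{-\varepsilon}K+d(\sigma^{k+1},\sigma^k).$$

The supremum in Theorem 1 is therefore at most 2p^{−ε}K + 2d(σ^{k+1}, σ^k). It is zero if σ^{k+1} = σ^k. Otherwise K ≤ Np² + d(σ^{k+1}, σ^k), and its upper bound follows.

### 3.5. Proof of Theorem 1: lower bounds

It suffices to treat the two choices of Δ_k. We may assume that Np^{c_k+ε} ≥ 1, since otherwise the lower bound is zero. As c_k < 2, there is then ε₀ > 0 such that

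$$Np^{c_t}\ge p^{-\varepsilon_0}K\qquad(1\le t\le k).\tag{16}$$

We show by induction that, for every small η > 0, w.h.p. Δ_t ≥ Np^{c_t+η}.

For t = 1, the state σ¹ has Np^{c₁+o(1)} errors. The state σ² has at most Np^{1−o(1)} errors. By Lemma 3(d), the states σ¹ and σ̃¹ share at most Np^{c′−o(1)} errors. This proves the case t = 1.

Let t < k. Write x = σ^t, and let z be σ^{t+1} or σ̃^t, so that Δ_t = d(x,z). Take η < min(ε₀, c₁)/10, and put

$$S=\{j:h_j(\mathbf 1)\in[2\tau,3\tau]\}.$$

Consider the event

$$\mathcal E=\big\{\Delta_t\ge Np^{c_t+\eta},\quad|S|\ge Np^{1+\eta},\quad\Delta_{t+1}\le Np^{c_{t+1}+3\eta}\big\}.$$

The first two conditions hold w.h.p., by induction and Lemma 3(c). It remains to prove that P(ℰ) → 0. We do this by modifying the messages so that K randomly chosen sites become unsettled.

*Step 1: the modification.* Choose a uniform set U of K sites, independently of the messages. Assign partners U′ by a fixed rule and put G = U ∪ U′. For j ∈ U, let I_j^± be the set of indices satisfying (7) and (8) for the pair j, j′ and the states x^G, z^G. These sets are ℱ-measurable.

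Call such a set I *balanced* if the number of plus signs of e_j on I is within L√|I| of |I|/2. Let ℓ\* = ⌈CτN^{r/2}⌉, with C a large constant. Independently for each j ∈ U, do the following.

1. Choose I from I_j^+ and I_j^− by a fair coin, and choose ℓ uniformly from {1, …, ℓ\*}.
2. If |I| ≥ κM and I is balanced, put the plus signs of e_j on I in random order and turn the first ℓ of them into minus signs. Otherwise do nothing.

Each turn exchanges the entries of one message at j and j′. The ℱ-measurable quantities, including both pinned trajectories, are unchanged.

When a modification is made, Lℓ/√|I| = O(L^{−1/2}). The binomial probabilities of the old and new numbers of plus signs therefore have ratio 1+o(1). Given the new number, the positions of the plus signs are uniform. Including the case where nothing is done, each pair multiplies probabilities by at most 3. Thus:

$$\text{given }U,\text{ the law of the modified messages is at most }3^K\text{ times the original law.}\tag{17}$$

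In particular, negligible events remain negligible for the modified messages.

*Step 2: the probability of creating disagreements.* On ℰ we have |S| ≥ 2K, by (16). So U ⊆ S with conditional probability at least (p^{1+η}/2)^K. On ℰ ∩ {U ⊆ S}, the following hold outside a negligible event.

- The distance d = d(x^G, z^G) is at least Np^{c_t+η}/2, by Lemma 5(a) and (16).
- All the sets I_j^± have size at least κM, by Lemma 2(c).
- All but ηK/10 sites of U satisfy h_j(x^G) ∈ [τ, 4τ]. Indeed, Lemma 4 gives av_G|h(x^G)−h(**1**)| ≺ p^{γ/2}.
- For all but ηK/10 sites of U, both sets I_j^± are balanced. Indeed, given ℱ, the sites fail this condition independently, each with probability at most 4e^{−2L²}.

Consider a site j that has the last two properties, and put D_j = h_j(x^G) − h_j(z^G). By (7) and (10), each turn lowers h_j(x^G) by an amount of order N^{−r/2}. We choose the constant in ℓ\* so that ℓ\* turns lower it by more than 5τ.

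By (8), each turn also changes D_j by an amount of order √(d/N)·N^{−r/2}. The direction of this change is fixed by the coin. With probability at least 1/2, it is the direction that increases |D_j|. In that case, by the time h_j(x^G) has fallen to τ/2, we have |D_j| ≥ 3w, where

$$w=\kappa\tau p^{(c_t+\eta)/2}.$$

By (16), w ≥ p^{−ε₀/3}√(K/N). In particular, w is much larger than the effect of one turn.

It follows that for at least κwN^{r/2} values of ℓ, the new field h_j(x^G) has the sign of D_j and has modulus in [w, 2w]. For these values,

$$h_j(x^G)\text{ and }h_j(z^G)\text{ have opposite signs and moduli at least }w.\tag{18}$$

So (18) has conditional probability at least κp^{(c_t+η)/2}, independently over these sites. Altogether, the probability that ℰ holds before the modification and that (18) holds afterwards at (1−η/5)K or more sites of U is at least

$$\mathbb P(\mathcal E)\,\big(\kappa p^{\,c_{t+1}+3\eta/2}\big)^K-\text{(a negligible term)}.\tag{19}$$

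*Step 3: return to the true trajectory.* Apply Lemma 5(a) and (b) to the modified messages. On U, the true and pinned fields differ on average by ≺ √(K/N). Outside a negligible event, this average is o(w). Let W be the set on which T(x) and T(z) differ for the modified messages. On the event of Step 2, we obtain

$$|U\cap W|\ge(1-3\eta/10)K,\qquad|W|\le2Np^{\,c_{t+1}+3\eta}.\tag{20}$$

For the second inequality, recall that the pinned trajectories are the same before and after the modification. By Lemma 5(a), Δ_{t+1} therefore changes by ≺ K, and (16) applies.

Under the original law, U is independent of W. So (20) has probability at most

$$2^K\big(2p^{\,c_{t+1}+3\eta}\big)^{(1-3\eta/10)K}\le\big(4p^{\,c_{t+1}+2\eta}\big)^K.$$

By (17), its probability after the modification is at most 3^K times this bound. Comparing with (19) gives

$$\mathbb P(\mathcal E)\le(Cp^{\eta/2})^K+o(1)\longrightarrow0.$$

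Since η is arbitrary, this completes the induction and the proof of Theorem 1. ∎

## 4. The capacity evaluation

Table 1 evaluates the capacities of Corollary 1. The noise level matters most in the first update. Its influence on the convergence capacity is halved by each further update.

**Table 1.** The k-step δ-capacity for convergence and noise removal, in units of C₀, computed from (2).

| n | δ | k = 1 | k = 2 | k = 3 | k = 4 |
|---|---|---|---|---|---|
| 2 | 0.1 | 0.640 | 1.320 | 1.660 | 1.830 |
| 2 | 0.2 | 0.360 | 1.180 | 1.590 | 1.795 |
| 3 | 0.1 | 0.410 | 1.205 | 1.602 | 1.801 |
| 3 | 0.2 | 0.130 | 1.065 | 1.532 | 1.766 |

For exact retrieval, the second update multiplies the capacity by (1−2δ)^{−2(n−1)}. This agrees qualitatively with Table 2 of [3]. There, for N = 200 and n = 3, raising δ from 0.01 to 0.2 lowers the one-step capacity from 1900 to 500, but lowers the multi-step capacity only from 2000 to 1500.

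The two capacities were reported to be equal at N = 500. Corollary 1 rules out such an equality in the limit for the synchronous rule. The simulations in [3] use small networks and a randomized update, so the comparison is only qualitative. We report no new simulations.

## 5. Related works

### 5.1. Capacities of Hopfield networks and DAM networks

McEliece et al. [4] obtained the one-step capacity (1−2δ)²N/(2 ln N) of the Hopfield network. Komlós and Paturi [5] proved that a small linear number of arbitrary errors is corrected in O(log log N) steps below the load N/(4 ln N). Lemma 2(b) is an estimate of their kind. Burshtein showed that iteration removes the factor (1−2δ)² for random errors [6], and studied long-term attraction in higher-order networks [7]. At small linear load in the Hopfield network, he bounded the residual error rate by e^{−1/(2α)} [8].

For higher-order interactions, Newman [9] proved that a load of order N^{n−1} is possible when a small fraction of errors is allowed. Demircigil et al. [10] proved the stability of a given message below C₀ for a closely related update rule. Gaikwad [11] gave an O(log N) bound on the number of asynchronous sweeps under separation and interference assumptions.

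Our statements about d(σ^k, ξ¹) and exact retrieval are the counterparts of these results for the rule (3). The main new content is the two-sided law (6) and the resulting sharp threshold for every k ≥ 2. All these thresholds lie above C₀, where the message itself is no longer a fixed point.

### 5.2. Other related works

At fixed α, the synchronous dynamics has been described by methods of statistical physics. This was done by Gardner, Derrida and Mottishaw [12] for the Hopfield network, and by Mimura et al. [13] and Sumikawa and Kabashima [14] for higher-order networks. These descriptions concern fractions of the neurons in the limit N → ∞, and do not determine when the last neuron stops changing. Amit, Gutfreund and Sompolinsky [15] predicted a weak glassy instability of the retrieval states, which vanishes exponentially in 1/α. The scale Np², approached in (6) as k grows, is consistent with that prediction.

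The exchange of entries in Section 3.2 is a discrete relative of Bolthausen's conditioning method [16]. It is also related to switching arguments for random regular graphs, as in [17]. The notation ≺ is adapted from that literature, and pinning is a form of the cavity method.

## 6. Conclusion

For independent uniform messages and any fixed number k of synchronous updates, the capacity of a DAM network for convergence and for noise removal is c_kC₀. The capacity for exact retrieval reaches C₀ at the second update and stays there. In the load range of Theorem 1, the later updates reduce the number of probe-dependent neurons to Np^{c_k+o(1)}, while the number of errors remains Np^{1+o(1)}. Almost all residual errors are thus determined by the stored messages alone.

Our lower bounds concern fixed k. For M ≥ 2C₀, they do not decide whether the iteration eventually reaches a fixed point, or how long this would take. The corresponding thresholds for asynchronous sweeps, and for all messages simultaneously, are not treated here.

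## Appendix A. Proof of Lemma 2

Let P be a polynomial of degree at most D on {±1}^N, where D ≥ 2. Hypercontractivity [19, Ch. 9] gives ‖P‖_q ≤ q^{D/2}‖P‖₂ for q ≥ 2. The concentration inequality for sums of independent variables with this moment growth [20, Thm. 3.1] gives, for q ≥ 1,

$$\mathbb P\Big(\Big|\sum_{\mu\ge2}\big(P(\xi^\mu)-\mathbb EP\big)\Big|>C_D\big(\sqrt{qM}+q^{D/2}\big)\|P\|_2\Big)\le2e^{-q}.\tag{A.1}$$

For D = n and q ≤ 5N, the factor √(qM) + q^{n/2} is at most C√q·N^{r/2}.

We use two norm bounds. First, let φ be f or g, and let x, z ∈ {0, ±1}^N differ in d coordinates. The inequalities of Khintchine and Hölder give

$$\|\varphi(\xi\cdot x)-\varphi(\xi\cdot z)\|_4\le C\sqrt d\,N^{(r-1)/2}.\tag{A.2}$$

Second, suppose that each P_i has degree at most r and does not involve the i-th coordinate of ξ. Then Σ_i ξ_iP_i has mean zero, and each of its monomials arises from at most n indices i. Hence

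$$\Big\|\sum_i\xi_iP_i\Big\|_2^2\le n\sum_i\|P_i\|_2^2.\tag{A.3}$$

Fix x, z, a set U of u sites and signs v_i. By (A.1)–(A.3), for 1 ≤ q ≤ 5N and with probability at least 1−2e^{−q},

$$\Big|\sum_{i\in U}v_i\big(h_i(x)-h_i(z)\big)\Big|\le C\sqrt{qud/N}+Cud/N.\tag{A.4}$$

The last term is the contribution of the first message.

*(a)* Take u = N and q = 5N in (A.4). A union bound over the 8^N choices of x, z and v proves the second estimate. For the first, apply (A.1) with q = 5N to P = (g(ξ·x)−g(ξ·z))². This polynomial has degree at most 2r, and its mean and L² norm are at most CdN^{r−1}. So ‖a(x)−a(z)‖₂² ≤ CN^{−2r}·N^r·dN^{r−1} = Cd/N.

*(b)* Take z = **1**, u = ⌈s/4⌉ and q = sL². The right side of (A.4) is o(u), and there are at most e^{CsL} choices of x, U and v.

*(c)* Write ξ·(x−z) = 2Y, where Y is a sum of d independent signs. For d ≥ 1, the Paley–Zygmund and Chebyshev inequalities give

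$$\mathbb P\big(\sqrt d/2\le|Y|\le5\sqrt d\big)\ge\tfrac3{16}-\tfrac1{25}>0,$$

and Y is symmetric. The entries at j and j′ are independent of Y. The remaining N−o(N) terms of ξ·x are independent of both, and their normalized sum is asymptotically normal. So each index μ satisfies (7), and for d ≥ 1 also (8), with probability bounded below.

By Chernoff's inequality, each required count fails with probability at most exp(−κM/L⁴). There are at most N²e^{CsL} choices of j, j′, x and z. Since M/L⁴ ≥ κN/L⁵ is much larger than sL + ln N, the union is negligible. ∎

## Appendix B. Proof of Lemma 3

For a set U of u = o(N) sites, put b_μ = N^{−r}f(Σ_{i∉U}ξ_i^μx_i). For j ∈ U, write

$$h_j(x)=m_N+O(1/N)+\sum_{\mu\ge2}b_\mu\xi_j^\mu+R_j.\tag{B.1}$$

Here m_N + O(1/N) is the contribution of the first message, where m_N → m does not depend on j. The term R_j is the error made by removing U from the other overlaps.

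For 1 ≤ q ≤ sL², inequalities (A.1)–(A.3) show that each of the following holds with probability at least 1−2e^{−q}:

$$|R_j|\le C\sqrt{qu/N},\qquad\Big|\sum_{j\in U}R_j\Big|\le Cu\sqrt{q/N},\qquad\sum_{\mu\ge2}b_\mu^2=(1+o(1))\alpha.\tag{B.2}$$

The last estimate uses E Z^{2r} = (2n−3)!! for a standard normal variable Z.

*(a)* Take u ≤ s and q = uL². Then Σ_j R_j = o(u). Condition on the entries outside U and apply Hoeffding's inequality to the sum of (B.1) over U. This gives

$$\mathbb P\big(h_j(x)\le\lambda\text{ for all }j\in U\big)\le p^{\,u(\nu-o(1))}+4e^{-uL^2}.$$

The case u = 1 bounds the expectation. For u = ⌈KL + Np^{ν−ε}⌉, the sum over the at most (3N/u)^u sets U is negligible. Omitting I₀ changes M by a factor 1+o(1), so the same proof applies.

*(b)* Apply (A.1) and (A.3) to a signed sum of these contributions over K sites, with |I₀| in place of M and q = KL². The resulting bound is

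$$CK\big(L^{-3/2}+L(KL^2/N)^{r/2}\big)=o(K).$$

Take a union bound over the at most e^{CKL} signed sets.

*(c)* Take u = ⌊N/L⁸⌋ and q = L². By (B.2), |R_j| ≤ CL^{−3} = o(τ), except at a set of sites of expected size at most 2Ne^{−L²}.

Given the entries outside U, the sums Σ_μ b_μξ_j^μ, j ∈ U, are independent and identically distributed. W.h.p. their variance is (1+o(1))α and max|b_μ| ≤ N^{−1/3}√α.

We use Cramér's theorem in Feller's form [21]. Suppose that independent centered variables are bounded by a small number b and have total variance 1. Then, uniformly for 0 ≤ y ≤ b^{−1/3}, their sum exceeds y with probability (1+O(b(1+y)³))P(Z > y).

Here y = O(√L), so the relative error is O(N^{−1/4}). An interval of length τ/2 inside [−3τ, 3τ] carries a fraction of order 1/L of the relevant normal tail. Hence m_N + Σ_μ b_μξ_j^μ lies in such an interval with probability p^{m²+o(1)}.

Apply this to the middle halves of the two intervals in the statement. The resulting binomial counts have mean Np^{m²+o(1)}, which tends to infinity. Chebyshev's inequality for these counts and Markov's inequality for the exceptional sites prove (c).

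*(d)* A common error satisfies (h_j(σ⁰)+h_j(σ̃⁰))/2 ≤ 0. Repeat the proof of (a) with u = 1 for this average. The mean is unchanged, and the variance becomes (1+o(1))α(1+ρ)/2. Here

$$\rho=\mathbb E[Z^r\tilde Z^r]\big/\mathbb E[Z^{2r}],$$

where Z and Z̃ are jointly standard normal with correlation (1−2δ)². This correlation lies in (0,1), so 0 ≤ ρ < 1. Any c′ strictly between c₁ and 2c₁/(1+ρ) works. ∎
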